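# Vector discrete problems: ranking power of a parametrized optimality principle on finite scales of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n$-criteria problem is considered in which every criterion has at most $m$ grades. One valuation is preferred to another if it wins on more than $s$ times as many criteria as it loses. The largest number $h$ of valuations that this principle can order completely is estimated. For $m\le s+1$ every preference is confirmed by a linear convolution, and $h=n(m-1)+1$. For every fixed integer $s\ge2$ it is proved that
$$\ln h\sim\frac{\ln m\,\ln n}{\ln\frac{s+1}{2}}$$
when both $m$ and $n$ tend to infinity. For fixed $s\ge 2$ and $m\ge s+2$, the number $h$ grows as a power of $n$, and the exponent is found up to an absolute additive constant. The same asymptotics hold for the memory needed to prevent improvement procedures from cycling. The majority case $s=1$ behaves differently, and its growth rate is left open.

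## 1 Basic definitions and lemmas

Let $Y\subset\mathbf R^n$ be the finite set of feasible valuations of a problem with $n$ criteria to be minimized. We write $(z)^+$ and $(z)^-$ for the numbers of positive and negative coordinates of a vector $z$. For an integer $s\ge1$ put
$$\Delta(y,y')=(y-y')^--s\,(y-y')^+ .$$
A criterion *rises* from $y$ to $y'$ if $y_i<y_i'$, and *falls* if $y_i>y_i'$. Thus a rise contributes $1$ to $\Delta(y,y')$, a fall contributes $-s$, and a tie contributes nothing. In particular, $\Delta\ge -sn$.

Emelichev and Pashkevich [1] studied the relation
$$y\prec_s y'\iff\Delta(y,y')\ge1$$
and the set $C_s^n(Y)$ of *$s$-efficient* valuations, which consists of those $y\in Y$ for which no $y'\in Y$ satisfies $y'\prec_s y$. The value $s=1$ gives the majority principle, and $s\ge n-1$ gives the Pareto principle. The same ratio of wins to losses underlies the unpopularity factor of matchings [2].

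Let $\Lambda^n(Y)$ be the set of valuations that minimize some linear convolution $\sum\lambda_iy_i$ with positive weights. The theorem of [1] gives $C_s^n(Y)\subseteq\Lambda^n(Y)$ if the criteria are nonnegative and any two distinct values of a criterion differ by a factor of at least $s+1$.

The parameter $s$ is lowered in order to compare more alternatives than the Pareto principle does. This paper determines how much is gained, and how far the principle then departs from a linear convolution.

A set $\{y^0,\dots,y^{\ell-1}\}$ is an *$s$-chain* of length $\ell$ if
$$y^a\prec_s y^b\quad\text{for all } a<b .$$
All pairs must be checked, because $\prec_s$ need not be transitive. The relation depends only on the order of the values of each criterion. So criteria with at most $m$ values may be assumed to take their grades in $E_m=\{0,1,\dots,m-1\}$. Denote by $h_s(n,m)$ the greatest length of an $s$-chain in $E_m^n$. It is nondecreasing in $n$, since constant criteria can be added.

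Long sequences of vectors have been studied for a different relation, which requires a prescribed number of *all* coordinates to rise [3–5]. If this number is $\beta n$ with $\beta>1/2$, a Fourier-analytic inequality of Sawin and Tao bounds the length by $m^{1/(2\beta-1)}$, independently of $n$ (see [5, Proposition 1.6 and formula (4)]). That bound does not apply to $\prec_s$, where tied criteria abstain and a single criterion can decide a comparison. To the best of our knowledge, the growth of $h_s(n,m)$ has not been determined before.

Throughout the paper,
$$\sigma=\frac{s+1}{2}.$$
For $s\ge2$ and $m\ge s+2$ we prove that $h_s(n,m)\le(sn+1)^{\log_\sigma(8m)}$ (Theorem 1). The exponent cannot be lowered below $\log_\sigma(m/4)$ (Theorem 2). For fixed $s\ge2$, the logarithm of the bound is asymptotically exact however $m$ and $n$ tend to infinity (Theorem 3).

The first lemma says that chains are exactly the problems in which the principle always selects a single valuation. Its last assertion is analogous to [5, Proposition 1.5].

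**Lemma 1.** *A set $Y$ is an $s$-chain if and only if $|C_s^n(Y')|=1$ for every nonempty $Y'\subseteq Y$. For $s\ge2$ it is enough that any two distinct elements of $Y$ be comparable by $\prec_s$.*

**Proof.** The relation is asymmetric, since $\Delta(y,y')+\Delta(y',y)\le0$. Hence the first element of a subset of a chain is its only $s$-efficient element.

Conversely, the condition on pairs makes $\prec_s$ a tournament on $Y$, and the condition on triples excludes cycles of length three. Such a tournament is transitive.

Along a cycle of three valuations, a nonconstant criterion falls at least once and rises at most twice. For $s\ge2$ the three values of $\Delta$ therefore have a nonpositive sum. So $\prec_s$ has no cycles of length three. ∎

**Lemma 2.** *(a) If $m\le s+1$, then $y\prec_s y'$ implies $\sum y_i<\sum y_i'$ on $E_m^n$, and $h_s(n,m)=n(m-1)+1$.*

*(b) If $sn+1=(sn_1+1)(sn_2+1)$, then $h_s(n,m)\ge h_s(n_1,m)\,h_s(n_2,m)$.*

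**Proof.** (a) A rise adds at least $1$ to the sum of grades, and a fall subtracts at most $m-1\le s$. Hence $\sum(y_i'-y_i)\ge\Delta(y,y')$. The sum takes $n(m-1)+1$ values. A chain of that length is obtained by raising one grade at a time.

(b) Here $n=n_1+(sn_1+1)n_2$. Take chains $\{y^a\}\subseteq E_m^{n_1}$ and $\{z^b\}\subseteq E_m^{n_2}$. Form the vectors $(y^a,z^b,\dots,z^b)$ with $sn_1+1$ copies of $z^b$, and order them first by $b$ and then by $a$. If two of them have the same $b$, the first chain decides the comparison. Otherwise $\Delta\ge(sn_1+1)-sn_1=1$. ∎

## 2 Examples

**Example 1.** Write the numbers $0,\dots,m^k-1$ in base $m$, and let the $j$-th digit from the right supply $(s+1)^{j-1}$ identical criteria. Then $sn+1=(s+1)^k$. By the proof of Lemma 2(b), the result is an $s$-chain of length
$$m^k=(sn+1)^{\log_{s+1}m}.$$
Thus the growth in $n$ is superlinear as soon as $m\ge s+2$. This example uses the same ratio $s+1$ as the solvability condition of [1]. It will turn out that the correct base of the logarithm is only half as large.

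**Example 2.** For $s=1$ there is no polynomial bound, even with three grades:
$$h_1(25L^3,3)\ge2^L .$$
This is a counterpart of the known fact that integers can be compared by depth-two threshold circuits with small weights [6].

Put $K=25L^2$, and write $a=\sum_{j=1}^L a_j2^{j-1}$ in binary. For each $j$ introduce $K$ criteria
$$\big(a_j+c_{j,r}(\lfloor a/2^j\rfloor)\big)\bmod 3,\qquad r=1,\dots,K,$$
where all values of all functions $c_{j,r}$ are independent and uniform in $E_3$.

Let $a<b$, and let $j$ be their highest differing digit. Each criterion of group $j$ contributes $1/3$ to the expectation of $\Delta(y^a,y^b)$, and every other criterion contributes zero. The $KL$ contributions are independent and lie in $[-1,1]$. Hoeffding's inequality gives
$$\mathbf P\big(\Delta(y^a,y^b)\le0\big)\le e^{-K/(18L)}<4^{-L}.$$
There are fewer than $4^L$ pairs, so some choice of the functions gives a chain.

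## 3 Upper bound

Along an arbitrary cycle, a criterion may rise $m-1$ times as often as it falls. We shall show that this ratio becomes much smaller when the cycle is traversed by random jumps with a power-law tail.

Let $0<\kappa<1$. Let $J$ be the positive integer random variable with the Sibuya distribution [7], defined by
$$\mathbf E\,z^J=1-(1-z)^\kappa,\qquad |z|\le1 .$$
All complex powers are principal ones. The generating function of the probabilities $\mathbf P(J>k)$ is $(1-z)^{\kappa-1}$. Therefore
$$\mathbf P(J>k)=\prod_{j=1}^k\Big(1-\frac\kappa j\Big)\le(k+1)^{-\kappa},\qquad k\ge0.\tag{1}$$

The next lemma is the main step. Like the inequality of Sawin and Tao, it rests on Fourier analysis. The device of integrating a power of a function with positive real part is classical in the theory of conjugate functions [8].

**Lemma 3.** *Let $f:\mathbf Z\to E_m$ have period $\ell$. Let $X$ be uniform on $\{0,\dots,\ell-1\}$ and independent of $J$, and put $D=f(X+J)-f(X)$. Then*
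$$\mathbf P(D\ne0)\le2(8m)^\kappa\,\mathbf P(D<0).$$

**Proof.** Consider the Laurent polynomial
$$\chi(z)=1-\mathbf E\,z^D=\mathbf P(D\neq0)-\sum_{0<|k|<m}\mathbf P(D=k)z^k .$$
Fix $z$ with $|z|=1$ and expand
$$z^{f(x)}=\sum_{\omega^\ell=1}c_\omega\omega^x .$$
Orthogonality gives $\sum|c_\omega|^2=1$ and $\mathbf E\,z^D=\sum|c_\omega|^2\,\mathbf E\,\omega^J$. Consequently,
$$\chi(z)=\sum_{\omega^\ell=1}|c_\omega|^2(1-\omega)^\kappa .$$
Since $\operatorname{Re}(1-\omega)\ge0$, every term lies in the closed convex sector of half-angle $\pi\kappa/2$ around the positive axis. Thus on the unit circle
$$\chi(z)=0\quad\text{or}\quad|\arg\chi(z)|\le\frac{\pi\kappa}2 .\tag{2}$$

In the unit disc define
$$G(z)=\Big(\frac{1+z}{1-z}\Big)^{1+\kappa}=1+\sum_{k\ge1}A_kz^k .$$
For $|z|=1$, $z\ne\pm1$, the fraction is purely imaginary, so $\arg G(z)=\pm\pi(1+\kappa)/2$. Together with (2), this gives
$$\operatorname{Re}\big(\chi(z)G(z)\big)\le0,\qquad|z|=1,\ z\ne\pm1 .\tag{3}$$

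The mean of $\chi G$ over a circle $|z|=r$, $0<r<1$, equals its constant Laurent coefficient, which is
$$\mathbf P(D\ne0)-\sum_{k=1}^{m-1}A_k\,\mathbf P(D=-k).$$
Since $\chi(1)=0$, there are constants $C,C'$ independent of $r$ and $t$ such that
$$|(\chi G)(re^{it})|\le C|1-re^{it}|^{-\kappa}\le C'|t|^{-\kappa},\qquad \tfrac12\le r<1,\quad 0<|t|\le\pi .$$
The last function is integrable. Letting $r\to1$ and using dominated convergence and (3), we obtain
$$\mathbf P(D\ne0)\le\sum_{k=1}^{m-1}A_k\,\mathbf P(D=-k).\tag{4}$$

It remains to estimate $A_k$. We have $G(z)=(1+2z+2z^2+\cdots)B(z)$, where
$$B(z)=\exp\Big(2\kappa\sum_{j\text{ odd}}\frac{z^j}j\Big)=\sum_{j\ge0}B_jz^j,\qquad B_j\ge0 .$$
Deleting the terms with $j>k$ from the exponent does not change $B_0,\dots,B_k$, and leaves all coefficients nonnegative. Setting $z=1$ after this deletion gives
$$A_k\le2\sum_{j=0}^kB_j\le2\exp\Big(2\kappa\sum_{j\le k,\ j\text{ odd}}\frac1j\Big)\le2e^{\kappa(2+\ln k)}\le2(8m)^\kappa$$
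for $k<m$. Substitution in (4) proves the lemma. ∎

**Theorem 1.** *Let $s\ge2$ and $m\ge s+2$. Then for every $n\geq 1$*
$$h_s(n,m)\le(sn+1)^{\log_\sigma(8m)} .$$

**Proof.** Put $\kappa=\ln\sigma/\ln(8m)$. Then $0<\kappa<1$ and $2(8m)^\kappa=s+1$. For this $\kappa$, Lemma 3 states that $\mathbf P(D>0)\le s\,\mathbf P(D<0)$.

Let $y^0,\dots,y^{\ell-1}$ be an $s$-chain, continued periodically. Applying the lemma to each criterion and summing, we get
$$\mathbf E\,\Delta(y^X,y^{X+J})\le0 .\tag{5}$$
The quantity under the expectation is at least $1$ if $X+J<\ell$, and at least $-sn$ otherwise. For $\rho=\mathbf P(X+J\ge\ell)$, inequality (5) therefore gives $1-\rho-sn\rho\le0$. By (1),
$$\frac1{sn+1}\le\rho=\frac1\ell\sum_{k=0}^{\ell-1}\mathbf P(J>k)\le\frac{\ell^{-\kappa}}{1-\kappa}.$$
Hence every chain satisfies $\ell^\kappa\le(sn+1)/(1-\kappa)$.

Apply this to the $r$-fold product of the chain with itself, given by Lemma 2(b). We obtain
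$$\ell^{r\kappa}\le\frac{(sn+1)^r}{1-\kappa}.$$
Taking $r$-th roots and letting $r\to\infty$ yields $\ell^\kappa\le sn+1$. ∎

## 4 Growth rate of chains

We first fix the scale and let the number of criteria grow.

**Theorem 2.** *Let $s\ge2$ and $m\ge s+2$ be fixed. Then $h_s(n,m)=n^{\alpha+o(1)}$ as $n\to\infty$, where $\alpha=\alpha(s,m)>1$ and*
$$\log_\sigma\frac m4\le\alpha\le\log_\sigma(8m).$$

The two bounds differ by less than $9$ for all such $s$ and $m$.

**Proof.** Put
$$\alpha=\sup_{k\ge1}\frac{\ln h_s(k,m)}{\ln(sk+1)} .$$
Theorem 1 gives the upper bound for $\alpha$, and $k=1$ gives $\alpha\ge\log_{s+1}m>1$. If $(sk+1)^r\le sn+1<(sk+1)^{r+1}$, then $h_s(n,m)\ge h_s(k,m)^r$ by Lemma 2(b) and monotonicity. It follows that $\ln h_s(n,m)/\ln n\to\alpha$.

In proving the lower bound we may assume $m/4>\sigma$. Put $\kappa=\ln\sigma/\ln(m/4)$, so that $1/m<\kappa<1$. We shall construct chains of length $\ell$ with $O(\ell^\kappa\ln\ell)$ criteria.

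Let $f(x)=\lfloor m\{x\}\rfloor$, where $\{x\}$ is the fractional part of $x$. For $U$ uniform on $[0,1)$ and $t>0$, put
$$\varphi(t)=\mathbf P\big(f(U)<f(U+t)\big)-s\,\mathbf P\big(f(U)>f(U+t)\big).$$
The event $\lfloor m(U+\{t\})\rfloor>\lfloor mU\rfloor$ has probability $\min(1,m\{t\})$. It produces a rise unless $U+\{t\}\ge1$. The latter event has probability $\{t\}$, and a fall cannot occur outside it. Therefore
$$\varphi(t)\ge\min(1,m\{t\})-2\sigma\{t\},\qquad \mathbf P\big(f(U)\ne f(U+t)\big)\le\min(1,mt).\tag{6}$$

By the second inequality in (6), the integral $I=\int_0^\infty\varphi(t)t^{-1-\kappa}dt$ converges absolutely. Let us show that $I>0$. First,
$$\int_0^\infty\min(1,mt)\,t^{-1-\kappa}dt=\frac{m^\kappa}{\kappa(1-\kappa)} .\tag{7}$$
Replacing $\min(1,mt)$ by $\min(1,m\{t\})$ decreases this integral by at most
$$\frac1{2m}\sum_{j\ge1}j^{-1-\kappa}\le\frac{1+\kappa}{2m\kappa}.$$
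On each interval $[j,j+1)$ with $j\ge1$, the function $\{t\}$ increases and $t^{-1-\kappa}$ decreases. So Chebyshev's integral inequality gives
$$\int_0^\infty\{t\}\,t^{-1-\kappa}dt\le\frac1{1-\kappa}+\frac1{2\kappa}=\frac{1+\kappa}{2\kappa(1-\kappa)} .$$
We have $m^\kappa=\sigma4^\kappa$, $4^\kappa\ge1+4\kappa/3$ and $\sigma\ge3/2$. Hence
$$\kappa(1-\kappa)I\ge\sigma(4^\kappa-1-\kappa)-\frac1{2m}\ge\frac\kappa2-\frac1{2m}>0 .$$

Choose $\varepsilon>0$ such that $\int_x^\infty\varphi(t)t^{-1-\kappa}dt\ge I/2$ whenever $0<x\le\varepsilon$. Given $\ell\geq 2$, put $\theta_0=\varepsilon/\ell$. Take independent random variables $U_i,\Theta_i$, $1\le i\le n$, where $U_i$ is uniform on $[0,1)$ and $\Theta_i$ has density $\kappa\theta_0^\kappa\theta^{-1-\kappa}$ on $[\theta_0,\infty)$. Define
$$y_i^a=f(U_i+a\Theta_i),\qquad a=0,\dots,\ell-1 .$$

Fix $a<b$ and put $k=b-a$. Then $\Delta(y^a,y^b)$ is a sum of $n$ independent copies of a variable $\xi$ with $|\xi|\le s$. Given $\Theta_i$, the number $\{U_i+a\Theta_i\}$ is uniform. The substitution $t=k\theta$, together with (6) and (7), gives
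$$\mathbf E\,\xi=\kappa(k\theta_0)^\kappa\int_{k\theta_0}^\infty\varphi(t)t^{-1-\kappa}dt\ge c_1\Big(\frac k\ell\Big)^\kappa,\qquad \mathbf E\,\xi^2\le c_2\Big(\frac k\ell\Big)^\kappa ,$$
where $c_1,c_2>0$ depend only on $s$ and $m$.

Put $\mu=\min(1/s,\,c_1/(2c_2))$ and $c_3=\mu c_1/2$. Then
$$\mathbf E\,e^{-\mu\xi}\le1-\mu\,\mathbf E\,\xi+\mu^2\,\mathbf E\,\xi^2\le\exp(-c_3\ell^{-\kappa}),$$
and so $\mathbf P\big(\Delta(y^a,y^b)\le0\big)\le\exp(-c_3n\ell^{-\kappa})$.

For $n=\lceil2c_3^{-1}\ell^\kappa\ln\ell\rceil$ this probability is at most $\ell^{-2}$. With positive probability, therefore, all pairs are ordered correctly and $h_s(n,m)\ge\ell$. Letting $\ell\to\infty$, we get $\alpha\ge1/\kappa=\log_\sigma(m/4)$. ∎

The next theorem allows the scale to be arbitrarily long compared with the number of criteria. This requires a different construction.

**Theorem 3.** *Let $2\le s\le n-1$, $m\ge s+2$ and $u=\ln\min(m,n)$. Then*
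$$\ln h_s(n,m)=\frac{\ln m\,\ln n}{\ln\sigma}\left(1+O\Big(\frac{\ln(su)}u\Big)\right),$$
*with an absolute implied constant. In particular, for fixed $s\ge2$,*
$$\ln h_s(n,m)\sim\frac{\ln m\,\ln n}{\ln\frac{s+1}2}\qquad\text{as }\min(m,n)\to\infty .\tag{8}$$

**Proof.** The upper estimate follows from Theorem 1. For the lower estimate we may assume that $\ln(su)/u$ is less than a small absolute constant, since otherwise it follows from $h_s\ge1$. In particular, $u$ is large. Put
$$Q=\lceil e\,u\,m^{1/u}\rceil,\qquad p=\lfloor m/Q\rfloor,\qquad K=\lceil3u^2\ln n\rceil,$$
$$\tau=\sigma\Big(1+\frac1u\Big),\qquad L=\Big\lfloor\log_\tau\frac n{4K}\Big\rfloor .$$
Then $L\le3\ln n$. Using $\ln m\ge u$, $\ln(4K)=O(\ln\ln n)$ and $\ln\ln n/\ln n\le\ln u/u$, we find
$$\ln p\ge\Big(1-O\Big(\frac{\ln u}u\Big)\Big)\ln m,\qquad L\ge\Big(1-O\Big(\frac{\ln(su)}u\Big)\Big)\frac{\ln n}{\ln\sigma}.$$
Thus it suffices to construct an $s$-chain of length $p^L$.

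For every integer $k\ge K$ there is a code of at least $m^L$ words in $E_Q^k$ in which any two words agree in fewer than $k/u$ positions. This follows from Gilbert's greedy argument [9]. Indeed, for $t=\lceil k/u\rceil$, the fraction of words that agree with a given word in at least $t$ positions is at most
$$\binom ktQ^{-t}\le\Big(\frac{eu}Q\Big)^t\le m^{-k/u^2}\le m^{-L}.$$

Define
$$S_0=0,\qquad S_j=\lfloor\tau S_{j-1}\rfloor+K,\qquad k_j=S_j-S_{j-1},\qquad j=1,\dots,L .$$
Since $\tau\ge3/2$, we have
$$k_j\ge K,\qquad S_j>\tau S_{j-1},\qquad 2S_L\le4K\tau^L\le n.\tag{9}$$

Write each $a\in\{0,\dots,p^L-1\}$ in base $p$ as $a=\sum_{j=1}^La_jp^{j-1}$. For each $j$, assign distinct words of the code of length $k_j$ to the possible values of $\lfloor a/p^j\rfloor$. If $(c_1,\dots,c_{k_j})$ is the word so assigned to $a$, the $j$-th group of coordinates of $y^a$ consists of the pairs
$$\big(pc_r+a_j,\ \ p(Q-1-c_r)+a_j\big),\qquad r=1,\dots,k_j .$$
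All these grades lie in $E_m$. By (9), at most $n$ criteria are used.

Let $a<b$, and let $j$ be their highest differing digit. Consider the contribution of group $i$ to $\Delta(y^a,y^b)$.

Case 1: $i>j$. Both the words and the digits coincide, so the contribution is zero.

Case 2: $i=j$. The words coincide and $a_j<b_j$. All $2k_j$ criteria rise.

Case 3: $i<j$. The words are distinct. A position where they differ gives one rise and one fall, and contributes $1-s$. A position where they agree contributes at least $-2s$.

The total number $g$ of agreements in the groups $i<j$ is at most $S_{j-1}/u$. Hence, by (9),
$$\begin{aligned}\Delta(y^a,y^b)&\ge2k_j-(s-1)(S_{j-1}-g)-2sg\\&=2S_j-(s+1)(S_{j-1}+g)\ge2(S_j-\tau S_{j-1})>0 .\end{aligned}$$
So the vectors $y^a$ form an $s$-chain. ∎

We finish with two consequences for algorithms. An *improvement procedure with memory $T$* is a sequence $y^0,y^1,\dots$ in $E_m^n$ such that $y^b\prec_s y^a$ whenever $0<b-a\le T$. In other words, each new valuation must be preferred to the last $T$ valuations. Let $T_s(n,m)$ be the least $T\ge1$ for which every such sequence is finite. If $m\le s+1$, the sum of grades decreases at every step by Lemma 2(a), so $T_s(n,m)=1$.

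**Corollary 1.** *Let $s\ge2$, $m\ge s+2$ and $n'=\lfloor(n-s-2)/(s+1)^2\rfloor\ge1$. Then*
$$h_s(n',m)<T_s(n,m)\le h_s(n,m).$$
*Consequently, $T_s(n,m)=n^{\alpha(s,m)+o(1)}$ for fixed $s$ and $m$. For fixed $s$, formula (8) also holds with $T_s$ in place of $h_s$.*

**Proof.** Any $T+1$ consecutive terms, read backwards, form a chain. This gives the upper bound.

For the lower bound put $\ell=h_s(n',m)$, and list a longest chain in $E_m^{n'}$ from worst to best as $z^0,\dots,z^{\ell-1}$. Define $w^t\in E_m^{s+2}$ by $w_i^t=(i-t)\bmod(s+2)$. Then $\Delta(w^{t+1},w^t)=(s+1)-s=1$. For $t\ge0$ and $0\le r<\ell$, put
$$y^{t\ell+r}=(z^r,w^t,\dots,w^t),$$
with $sn'+1$ copies of $w^t$. This uses $(s+1)^2n'+s+2\le n$ criteria.

Let $0<b-a\le\ell$. If $a$ and $b$ have the same $t$, then $y^b\prec_s y^a$ by the choice of the vectors $z^r$. Otherwise their values of $t$ are consecutive, and $\Delta(y^b,y^a)\ge(sn'+1)-sn'=1$. So the sequence is an infinite procedure with memory $\ell$. ∎

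**Corollary 2.** *For every $s$, $n$ and $m$ there is an $s$-chain*
$$Y\subseteq\{1,s+1,\dots,(s+1)^{m-1}\}^n,\qquad |Y|\ge\frac{h_s(n,m)}{nm},$$
*each element of which is the unique minimizer of some linear convolution with positive weights. Thus $Y$ satisfies the solvability condition of [1] and $|C_s^n(Y)|=1$, while $\Lambda^n(Y)=Y$. For fixed $s\ge2$, the quantity $\ln|Y|$ has the asymptotics (8).*

**Proof.** The sum of grades takes at most $nm$ values. So a longest chain in $E_m^n$ contains a subchain of the stated size on which this sum is constant. Replace every grade $k$ by $(s+1)^k$. The resulting set $Y$ is still a chain, and all its elements have the same product of coordinates.

For distinct $y,y'\in Y$, the inequality of arithmetic and geometric means gives $\sum_i y_i'/y_i>n$. Hence $y$ is the unique minimizer for weights proportional to $1/y_i$, which are the weights used in [1]. The last assertion follows from Theorem 3, since $\ln(nm)=o(\ln m\ln n)$ as $\min(m,n)\to\infty$. ∎

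The exact value of $\alpha(s,m)$ and the growth rate of $h_1(n,m)$ for $m\ge3$ are not determined here.
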